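# A one-step energy proof of the virtual-queue bounds for dynamic online convex optimization with long-term constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the dynamic regret and constraint violation theorems of Ding et al. (2021) for the virtual-queue algorithm. The setting is a compact convex decision set with convex losses, bounded convex constraints and bounded subgradients. The regret benchmark is feasible round by round. The violation bounds assume one point that is feasible in all rounds, strictly so in the Slater case. The hardest step of the existing analysis is the queue bound under the Slater condition, which is proved by tracking the queue through a window of many rounds. We remove the window. A weighted sum of the squared queue norm and the squared distance to the Slater point can increase only while the queue is short, and this gives the bound in a few lines. All three theorems follow from one inequality, with the original constants or smaller ones.

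*Keywords:* Constrained online convex optimization; Dynamic regret; Virtual queues; Slater condition

## 1. Introduction

Online convex optimization (OCO) models a learner who repeatedly chooses a decision $a_t$ and only afterwards sees the convex loss $l_t$ [2]. With long-term constraints, each round also reveals a vector $h_t$ of convex functions, whose accumulated value $\sum_t h_t(a_t)$ should stay small [3]. When the environment changes, the natural benchmark is a moving sequence $\{a_t^*\}$, and the excess loss over it is the dynamic regret.

Ding et al. [1] studied this problem for an algorithm that records constraint violations in virtual queues. Their main result has three parts: a dynamic regret bound, a violation bound under the Slater condition, and a violation bound without it. In this paper, we prove all three by a simpler argument.

### 1.1. Motivating example

Consider a transmitter that chooses its power before observing the channel and must respect an energy budget on average. The virtual queue records overspending and acts as a price on energy. If the budget is always at least some fixed positive amount, staying silent is a Slater point.

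A long queue pulls the decision toward low power. The decision moves in small steps, however, so the queue may keep growing for many rounds before it turns. Existing proofs handle this delay by waiting for a window of rounds. We instead add the remaining distance to the Slater point to the Lyapunov function. When the queue is long, any growth of the queue is paid for in the same round by a decrease of that distance.

### 1.2. Contributions

The contributions are as follows, under the boundedness and convexity conditions of Assumption 1.

1. We prove the queue bound under the Slater condition by a one-step induction (Lemma 3). It needs no window, no comparison of queue lengths across rounds, and no integrality of the trade-off parameter $V$.
2. We derive Theorems 1–3 of [1] from a single energy inequality (Lemma 1), for all positive parameter values. Theorems 1 and 3 keep their constants, and Theorem 2 is sharpened. The feasibility hypotheses used in the proofs of [1] are stated explicitly. No external lemma is used.
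3. For the tuning of [1] with $\delta\in(0,1)$, the violation under the Slater condition is $\mathcal O(\max(T^{1-\delta},T^{1/2}))$. This implies the rate $\mathcal O(\max(T^{1-\delta},T^{\delta}))$ of [1] and is smaller when $\delta>1/2$.

Section 2 reviews earlier proofs. Section 3 states the problem and the algorithm, Section 4 contains the analysis, and Section 5 concludes.

## 2. Related work

The algorithm analyzed in [1] is that of Neely and Yu [4] and Yu, Neely and Wei [5], who treated static benchmarks. The closest earlier proof is in [4]. It sums the drift over $V+1$ rounds and compares the queue at the two ends of this window. It then bounds every intermediate queue length from below, using the maximal change per round, and reaches a contradiction inside an induction. Lemma 5 of [1] follows the same plan. The stochastic analysis in [5] uses a multi-step drift lemma.

Arguments over intervals also bound the multipliers of related methods. Valls et al. [6] work over spans of iterations, and [7,8] use regret guarantees on subintervals. Chen et al. [9] give a one-step argument on the multiplier alone for a saddle-point method, under an additional restriction on the variation of the constraints. That argument charges the full proximal term to each round, which here would give a queue bound linear in $T$. Table 1 compares the analyses of the present algorithm.

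**Table 1.** Queue bounds under the Slater condition.

| Ref. | Constraints | Quantity tracked | Rounds per step of the argument |
|---|---|---|---|
| [5] | Stochastic | Queue norm | A window parameter |
| [4] | Adversarial | Queue norm | $V+1$, with $V$ an integer |
| [1] | Adversarial | Queue norm | $V$, with $V$ an integer |
| This work | Adversarial | Queue and distance to the Slater point | $1$ |

Other algorithms have comparable or better guarantees. Yi et al. [10] obtained the rates of [1] for a distributed method with a damped dual update. Exponential Lyapunov functions give nearly optimal static regret and violation without the Slater condition [11,12]. These results concern different updates and do not give the theorems considered here.

Most of our ingredients are known, and we reprove them for completeness. Lemma 1 is a rearrangement of the drift-plus-penalty inequality of [4], and Lemma 2 is from [5]. The treatment of a moving benchmark goes back to Zinkevich [2]. Adding primal and dual squared distances is standard for saddle-point methods [3,13]. Bounding a sequence because it cannot increase outside a bounded region is also classical; Nedić and Ozdaglar [14] did this for the multipliers of the dual subgradient method. Our step is to apply that principle to the joint energy centered at the Slater point. We have not found this step in earlier analyses of the algorithm.

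## 3. Problem statement and algorithm

### 3.1. OCO problem with long-term constraints

In round $t=0,\dots,T-1$, the learner picks $a_t\in\mathcal A\subset\mathbb R^d$. The loss $l_t$ and the constraints $h_t=(h_{t,1},\dots,h_{t,m})^\top$ are then revealed. A *feasible benchmark* is any sequence $a_t^*\in\mathcal A$ with $h_t(a_t^*)\preceq0$ for each $t$. The per-round constrained minimizers are the main example. We measure

$$
\mathrm{Reg}(T)=\sum_{t=0}^{T-1}\big(l_t(a_t)-l_t(a_t^*)\big),\qquad
\mathrm{Vio}_k(T)=\sum_{t=0}^{T-1}h_{t,k}(a_t).
$$

The path length of the benchmark is $\mathcal D=\sum_{t=0}^{T-1}\|a_{t+1}^*-a_t^*\|$, where we put $a_T^*=a_{T-1}^*$. Norms are Euclidean, and $\preceq$ is componentwise.

### 3.2. Dynamic OCO algorithm based on the virtual queue

**Assumption 1.** The set $\mathcal A$ is nonempty, closed and convex, with diameter at most $U$. All $l_t$ and $h_{t,k}$ are convex. At every point of $\mathcal A$ they have subgradients $l_t'$ and $h_{t,k}'$ of norm at most $S$, and $|h_{t,k}|\le C$ on $\mathcal A$.

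**Assumption 2** *(Slater condition).* There are $\lambda>0$ and $z\in\mathcal A$ with $h_{t,k}(z)\le-\lambda$ for all $t$ and $k$.

Assumption 1 is in force throughout. Assumption 2 is used only where stated.

Write $g_t=l_t'(a_t)$, and let $H_t$ be the matrix with rows $h_{t,k}'(a_t)^\top$.

> **Algorithm 1** [1,4,5]. Fix $V>0$, $\alpha>0$ and $a_0\in\mathcal A$. Set $q_0=0\in\mathbb R^m$. At the end of round $t$, compute
>
> $$w_t=Vg_t+H_t^\top q_t,\qquad a_{t+1}=\arg\min_{a\in\mathcal A}\big\{w_t^\top(a-a_t)+\alpha\|a-a_t\|^2\big\},$$
>
> $$d_t=a_{t+1}-a_t,\qquad b_t=h_t(a_t)+H_td_t,\qquad q_{t+1}=\max\{q_t+b_t,0\},$$
>
> where the maximum is componentwise.

Our $q_t$ is the vector $Q(t+1)$ of [1]. We use the constants

$$A=\tfrac m2(C+SU)^2,\qquad B=A+VSU.$$

Since $|b_{t,k}|\le C+SU$, we have $\frac12\|b_t\|^2\le A$. The first-order optimality condition for $a_{t+1}$ is

$$(w_t+2\alpha d_t)^\top(z-a_{t+1})\ge0\qquad\text{for all }z\in\mathcal A.\tag{1}$$

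## 4. Dynamic OCO algorithm analysis

We first define the energy and prove two lemmas. We then treat the cases with and without the Slater condition and read off the rates.

**Definition 1** *(Energy).* For $z\in\mathcal A$, let $E_t(z)=\frac12\|q_t\|^2+\alpha\|a_t-z\|^2$.

The bound on the diameter gives

$$\tfrac12\|q_t\|^2\le E_t(z)\le\tfrac12\|q_t\|^2+\alpha U^2.\tag{2}$$

**Lemma 1** *(Energy inequality).* Fix a round $t$. If $z\in\mathcal A$ and $\lambda\ge0$ satisfy $h_{t,k}(z)\le-\lambda$ for all $k$, then

$$E_{t+1}(z)-E_t(z)\le A-\lambda\|q_t\|+Vg_t^\top(z-a_{t+1})-\alpha\|d_t\|^2.\tag{3}$$

In particular,

$$E_{t+1}(z)-E_t(z)\le B-\lambda\|q_t\|.\tag{4}$$

**Proof.** Since $\|q_{t+1}\|\le\|q_t+b_t\|$,

$$\tfrac12\|q_{t+1}\|^2-\tfrac12\|q_t\|^2\le A+q_t^\top b_t.$$

Expanding the square and using (1),

$$
\begin{aligned}
\alpha\|a_{t+1}-z\|^2-\alpha\|a_t-z\|^2&=-2\alpha d_t^\top(z-a_{t+1})-\alpha\|d_t\|^2\\
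&\le(Vg_t+H_t^\top q_t)^\top(z-a_{t+1})-\alpha\|d_t\|^2.
\end{aligned}
$$

Add the two inequalities. By convexity and $q_t\succeq0$, the terms containing $q_t$ on the right combine to

$$q_t^\top\big(h_t(a_t)+H_t(z-a_t)\big)\le q_t^\top h_t(z)\le-\lambda\sum_kq_{t,k}\le-\lambda\|q_t\|.$$

This proves (3), and $g_t^\top(z-a_{t+1})\le SU$ gives (4). □

**Lemma 2** *(The queue controls the violation).* For each $k$,

$$\mathrm{Vio}_k(T)\le\|q_T\|+\frac{VS^2T}{2\alpha}+\frac{\sqrt mS^2}{2\alpha}\sum_{t=0}^{T-1}\|q_t\|.$$

**Proof.** Taking $z=a_t$ in (1) gives $2\alpha\|d_t\|\le\|w_t\|\le S(V+\sqrt m\|q_t\|)$. The queue update gives

$$h_{t,k}(a_t)\le b_{t,k}+S\|d_t\|\le q_{t+1,k}-q_{t,k}+S\|d_t\|.$$

Sum over $t$ and use $q_0=0$. □

### 4.1. Performance under the Slater condition

We begin with the regret, which does not need Assumption 2.

**Theorem 1** *(Regret).* For every feasible benchmark,

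$$\mathrm{Reg}(T)\le\frac{\alpha U^2}{V}+\frac{2\alpha U\mathcal D}{V}+\frac{TVS^2}{4\alpha}+\frac{TA}{V}.$$

**Proof.** Apply (3) with $z=a_t^*$ and $\lambda=0$. By convexity, its last two terms are at most

$$V\big(l_t(a_t^*)-l_t(a_t)\big)+VS\|d_t\|-\alpha\|d_t\|^2\le V\big(l_t(a_t^*)-l_t(a_t)\big)+\frac{V^2S^2}{4\alpha}.$$

Factoring a difference of squares shows that moving the center costs

$$E_{t+1}(a_{t+1}^*)-E_{t+1}(a_t^*)\le2\alpha U\|a_{t+1}^*-a_t^*\|.\tag{5}$$

Therefore

$$V\big(l_t(a_t)-l_t(a_t^*)\big)\le E_t(a_t^*)-E_{t+1}(a_{t+1}^*)+2\alpha U\|a_{t+1}^*-a_t^*\|+\frac{V^2S^2}{4\alpha}+A.$$

Sum over $t$, use $E_0(a_0^*)\le\alpha U^2$ and $E_T(a_T^*)\ge0$, and divide by $V$. □

The next lemma replaces the window argument.

**Lemma 3** *(Queue bound).* Under Assumption 2, for $0\le t\le T$,

$$\|q_t\|\le M:=\frac B\lambda+\frac\lambda2+\sqrt{2\alpha}\,U.$$

**Proof.** Let $z$ be the Slater point and write $E_t=E_t(z)$. We show by induction that

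$$E_t\le\alpha U^2+\max\Big\{B,\frac{B^2}{2\lambda^2}\Big\}.\tag{6}$$

This holds at $t=0$ by (2). Put $x=\|q_t\|$. If $x>B/\lambda$, then $E_{t+1}\le E_t$ by (4). If $x\le B/\lambda$, then (4) and (2) give

$$E_{t+1}\le\alpha U^2+\big(\tfrac12x^2+B-\lambda x\big).$$

The bracket is convex in $x$. It equals $B$ at $x=0$ and $B^2/(2\lambda^2)$ at $x=B/\lambda$, so (6) follows.

Finally, (2) and (6) give $\|q_t\|\le\sqrt{2\alpha}\,U+\max\{\sqrt{2B},B/\lambda\}$, and $\sqrt{2B}\le B/\lambda+\lambda/2$. □

**Theorem 2** *(Constraint violation).* Under Assumption 2, for each $k$,

$$\mathrm{Vio}_k(T)\le M+\frac{VS^2T}{2\alpha}+\frac{\sqrt mS^2}{2\alpha}\cdot\frac{(A+VSU)T+\alpha U^2}{\lambda}.\tag{7}$$

Moreover,

$$M\le\frac{A+VSU}{\lambda}+\frac{\alpha U^2}{\lambda V}+\frac{(V+1)\sqrt m(C+SU)}{2}.\tag{8}$$

Substituting (8) into (7) gives exactly Theorem 2 of [1].

**Proof.** Summing (4) at the Slater point gives $\lambda\sum_{t=0}^{T-1}\|q_t\|\le BT+\alpha U^2$. Insert this and $\|q_T\|\le M$ into Lemma 2 to obtain (7). For (8), use

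$$\sqrt{2\alpha}\,U\le\frac{\alpha U^2}{\lambda V}+\frac{\lambda V}{2}\qquad\text{and}\qquad\lambda\le C\le\sqrt m(C+SU).\qquad\square$$

**Remark 1.** The terms of order $\alpha/V$ and $V$ at the end of (8) come from the window length $V$ used in [1]. A window of length about $\sqrt\alpha$ would also give a queue bound of order $V+\sqrt\alpha$. Lemma 3 reaches this order with no parameter to choose.

### 4.2. Performance without the Slater condition

**Theorem 3.** Suppose that some $z\in\mathcal A$ satisfies $h_t(z)\preceq0$ for all $t$. Then, for each $k$,

$$\mathrm{Vio}_k(T)\le\Big(1+\frac{\sqrt mS^2T}{2\alpha}\Big)\sqrt{(2A+2VSU)T+2\alpha U^2}+\frac{VS^2T}{2\alpha}.$$

**Proof.** Summing (4) with $\lambda=0$ and using (2) gives $\frac12\|q_t\|^2\le BT+\alpha U^2$ for all $t\le T$. Apply Lemma 2. □

**Remark 2.** The statement of Theorem 3 in [1] lists no feasibility hypothesis. Its proof takes $h_t\preceq0$ on all of $\mathcal A$ and uses this at one fixed point, which is our hypothesis.

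The hypothesis cannot simply be dropped. On $\mathcal A=[-1,1]$, let $h_t(a)=\frac12+\sigma_ta$, where $\sigma_t=1$ if $a_t\ge0$ and $\sigma_t=-1$ otherwise. Every round has a strictly feasible point, but the violation is at least $T/2$. For $\alpha=T$ and $V=\sqrt T$, the bound in the theorem is $\mathcal O(T^{3/4})$.

If only a feasible benchmark is available, we can sum (4) at $z=a_t^*$ and use (5). Theorem 3 then holds with $4\alpha U\mathcal D$ added under the square root.

### 4.3. Performance characterization

Set $\alpha=T$ and $V=T^{1-\delta}$ with $\delta\in(0,1)$, so that $B=\mathcal O(T^{1-\delta})$. The following rates are obtained by substitution in Theorems 2, 3 and 1, respectively. The implied constants depend only on $m,C,S,U$, and in Corollary 1 also on $\lambda$.

**Corollary 1.** Under Assumption 2,

$$\mathrm{Vio}_k(T)\le\mathcal O\big(\max(T^{1-\delta},T^{1/2})\big),$$

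and hence $\mathrm{Vio}_k(T)\le\mathcal O\big(\max(T^{1-\delta},T^{\delta})\big)$.

**Corollary 2.** If one point is feasible in all rounds, then $\mathrm{Vio}_k(T)\le\mathcal O(T^{1-\delta/2})$.

**Corollary 3.** For every feasible benchmark,

$$\mathrm{Reg}(T)\le\mathcal O\big(\max(T^\delta(1+\mathcal D),T^{1-\delta})\big).$$

**Remark 3.** Corollary 3 of [1] writes $\mathcal D$ in place of $1+\mathcal D$, and Remark 6 there treats $\mathcal D$ as bounded below by a constant. Under that convention the two statements agree.

Without it, the added $1$ is needed when $\delta>1/2$. Take $\mathcal A=[0,1]$, $l_t(a)=a$, $h_t\equiv-1$, $a_0=1$ and $a_t^*=0$. Then $\mathcal D=0$ and $a_t=\max\{0,1-tT^{-\delta}/2\}$, so the regret is at least $T^\delta/2$.

## 5. Conclusion

In this paper, we reproved the three performance theorems of [1] from one energy inequality. Centering the energy at a feasible benchmark gives the dynamic regret bound. Centering it at a point feasible in all rounds gives the violation bound without the Slater condition. Centering it at a Slater point shows that it cannot grow while the queue is long, which replaces the multi-round drift argument. A natural next question is whether the same energy also shortens the high-probability analysis for stochastic constraints in [5].

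## References

[1] X. Ding, L. Chen, P. Zhou, Z. Xu, S. Wen, J.C.S. Lui, H. Jin, Dynamic online convex optimization with long-term constraints via virtual queue, Inf. Sci. 577 (2021) 140–161.

[2] M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, in: Proc. of ICML, 2003, pp. 928–936.

[3] M. Mahdavi, R. Jin, T. Yang, Trading regret for efficiency: online convex optimization with long term constraints, J. Mach. Learn. Res. 13 (2012) 2503–2528.

[4] M.J. Neely, H. Yu, Online convex optimization with time-varying constraints, arXiv:1702.04783, 2017.

[5] H. Yu, M.J. Neely, X. Wei, Online convex optimization with stochastic constraints, in: Proc. of NeurIPS, 2017, pp. 1428–1438.

[6] V. Valls, G. Iosifidis, D.J. Leith, L. Tassiulas, Online convex optimization with perturbed constraints, arXiv:1906.00049, 2019.

[7] M. Castiglioni, A. Celli, C. Kroer, Online learning under budget and ROI constraints via weak adaptivity, arXiv:2302.01203, 2023.

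[8] M. Bernasconi, M. Castiglioni, A. Celli, No-regret is not enough! Bandits with general constraints through adaptive regret minimization, arXiv:2405.06575, 2024.

[9] T. Chen, Q. Ling, G.B. Giannakis, An online convex optimization approach to proactive network resource allocation, IEEE Trans. Signal Process. 65 (24) (2017) 6350–6364.

[10] X. Yi, X. Li, L. Xie, K.H. Johansson, Distributed online convex optimization with time-varying coupled inequality constraints, IEEE Trans. Signal Process. 68 (2020) 731–746.

[11] A. Sinha, R. Vaze, Optimal algorithms for online convex optimization with adversarial constraints, in: Proc. of NeurIPS, 2024.

[12] K. Yu, J. Lee, D. Lee, Constrained online convex optimization without Slater's condition, arXiv:2606.31480, 2026.

[13] A. Nedić, A. Ozdaglar, Subgradient methods for saddle-point problems, J. Optim. Theory Appl. 142 (2009) 205–228.

[14] A. Nedić, A. Ozdaglar, Approximate primal solutions and rate analysis for dual subgradient methods, SIAM J. Optim. 19 (4) (2009) 1757–1780.
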